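# An Approximation Scheme for Γ-Robust Linear Complementarity Problems with a Monotone Nominal Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krebs and Schmidt showed that minimizing the worst-case gap of a Γ-robust linear complementarity problem (LCP) is a convex problem if the nominal matrix and all perturbation matrices are positive semidefinite. We additionally admit arbitrary perturbations that each act on one row and vary in a symmetric interval, with at most Γ of them active at a time. They may destroy monotonicity and may couple the LCP matrix with the LCP vector. The resulting problem is NP-hard even for Γ = 1. We show that it can be solved up to a factor $1+\varepsilon$ by solving a number of convex problems that is bounded in terms of Γ and $\varepsilon$ alone. For entrywise uncertainty around a positive semidefinite matrix, the running time is polynomial in the input length, up to a factor $2^{2^{O(1/\sqrt{\varepsilon})}}$ for fixed Γ and $2^{(2\Gamma)^{O(1/\varepsilon)}}$ in general. Under the exponential time hypothesis, the order of the top exponent is optimal for every fixed Γ and for every sufficiently small fixed $\varepsilon$. If the entrywise model has only row-wise budgets, the best constant factor achievable in polynomial time is 2, unless P = NP.

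*Key words and phrases.* Linear complementarity problems, Γ-robustness, Nonconvex quadratic optimization, Approximation schemes, Exponential time hypothesis.

*2020 Mathematics Subject Classification.* 90C33, 90C17, 90C26, 68W25.

## 1. Introduction

Many equilibrium models take the form of a linear complementarity problem (LCP), which asks for a point $x\in\mathbb R^n$ with

$$0\le x\perp Mx+q\ge 0; \tag{1}$$

see [8]. The problem is monotone if $M$ is positive semidefinite, i.e., if $x^\top Mx\ge0$ for all $x$. Symmetry is not required. If $M$ and $q$ are uncertain, a single point will rarely solve (1) for all realizations. One therefore minimizes the worst-case value of the gap $x^\top(Mx+q)$ over the points that are feasible for every realization.

Wu, Han, and Zhu [20] characterized the points whose worst-case gap is at most a given number $\rho$. Xie and Shanbhag [21] derived convex counterparts for strictly robust monotone LCPs and for particular non-monotone families with hidden convexity. They treat the general non-monotone case by a branching method. Krebs and Schmidt [14] introduced Γ-robust LCPs, in which, following [4], only a limited number of parameters deviate from their nominal values. Ellipsoidal sets were added in [13]. The papers [5, 6] study adjustable solutions, which is a different concept.

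The main tractability results of [14] are Theorems 3.2, 4.2, and 5.1. They assume that the nominal matrix and every perturbation matrix are positive semidefinite, that the latter enter with non-negative coefficients, and that $M$ and $q$ vary independently. This excludes the basic model in which individual entries of $M$ lie in intervals. For that model, Theorem 4.1 of [14] gives only a nonconvex counterpart. The tractability of non-monotone Γ-robust LCPs is listed there as an open question.

We study this question for the case in which the loss of monotonicity is caused by the uncertainty. Our model contains that of the three theorems above. In addition, it allows any number of perturbations that each change one row of $(M,q)$ in an arbitrary direction. They vary in symmetric intervals, and at most Γ of them are active. For an integer $\Gamma\ge1$ and $\varepsilon\in(0,1]$, let

$$\kappa=\kappa(\Gamma,\varepsilon):=\begin{cases}\sqrt{\Gamma/\varepsilon},&\text{if }\Gamma\varepsilon\le1,\\ \varepsilon^{-1}\log_2(2\Gamma\varepsilon),&\text{if }\Gamma\varepsilon>1.\end{cases} \tag{2}$$

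Note that $1\le\kappa\le\min\{2\sqrt{\Gamma/\varepsilon},\ \varepsilon^{-1}\log_2(2\Gamma)\}$. We prove three results, all for a positive semidefinite nominal matrix.

1. The worst-case gap can be minimized up to a factor $1+\varepsilon$ by solving $2^{2^{O(\kappa)}}$ convex problems (Theorem 3.1). For entrywise uncertainty, the running time is $2^{2^{O(\kappa)}}$ times a fixed polynomial in the input length.
2. The entrywise problem is NP-hard for every fixed Γ. Under the exponential time hypothesis, $O(\kappa)$ cannot be replaced by $o(\kappa)$ in this running time (Theorem 4.3).
3. The model of Theorem 4.1 in [14] has one budget per row and no overall budget. It can be approximated within a factor 2 in polynomial time, and every smaller constant factor is NP-hard (Theorem 4.4).

Approximation schemes for nonconvex problems are known if the nonconvexity has fixed rank [17, 19]. We borrow from these papers the idea of placing a grid on a few linear forms. Our objective, however, is a maximum over arbitrarily many indefinite quadratic functions, even for Γ = 1. Guessing the worst-case realization does not help, because all other realizations must be controlled as well. The new step is to select a bounded number of rows adaptively and then to average the resulting points over many scales. We are not aware of an earlier approximation scheme for this problem.

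Section 2 gives an example. Section 3 contains the model and the approximation scheme, and Section 4 the lower bounds. Some open questions are collected in Section 5.

## 2. A Motivating Example

The market equilibrium model in [8] and [14, Section 2.1] has the data

$$M=\begin{bmatrix}0&-A^\top&-B^\top\\ A&0&0\\ B&0&-D\end{bmatrix},\qquad q=\begin{pmatrix}c\\-b\\-d\end{pmatrix}.$$

Here, $A,B,b,c$ describe production, and $Dp+d$ is the demand at prices $p$. The LCP is monotone if and only if $-D$ is positive semidefinite.

Suppose that this holds for the nominal data and that the demand for good $j$ does not react to its own price, i.e., $D_{jj}=0$. Then row $j$ of $D+D^\top$ vanishes. An arbitrarily small error in a single cross-price coefficient $D_{jk}$ thus produces a non-monotone LCP.

Suppose next that the demand for a good is known at a reference price but has an uncertain slope. Then one parameter changes a row of $D$ together with the corresponding entry of $d$, so that $M$ and $q$ do not vary independently.

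Neither situation is covered by the convex counterparts in [14]. In both, each uncertain parameter acts on a single row of the LCP.

## 3. Γ-Uncertainty in q and M

We write $[n]:=\{1,\dots,n\}$ and denote the unit vectors by $e_i$. For a non-negative vector $r$, let $\operatorname{top}_\Gamma(r)$ be the largest sum of at most Γ of its entries.

### 3.1. The Robust Counterpart

Let $[L]$ be partitioned into possibly empty sets $L_1,\dots,L_n$. We consider the uncertain LCP $0\le x\perp F(x;u,v)\ge0$ with

$$F(x;u,v):=\bar Mx+\bar q+\sum_{k\in[K]}v_k(M^kx+q^k)+\sum_{i\in[n]}\Delta_i(x;u)\,e_i,$$

$$\Delta_i(x;u):=\sum_{\ell\in L_i}u_\ell\,(a_\ell^\top x+b_\ell).$$

The vector $v$ ranges over a polytope $\mathcal V=\{v\in\mathbb R^K: v\ge0,\ Cv\le p\}$ with $0\in\mathcal V$. Independently, $u$ ranges over

$$\mathcal U:=\{u\in[-1,1]^L:\ |\operatorname{supp}u|\le\Gamma,\ \ |L_i\cap\operatorname{supp}u|\le\Gamma_i,\ i\in[n]\},$$

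where Γ and all $\Gamma_i$ are positive integers. Throughout this section, $\bar M$ and all $M^k$ are positive semidefinite. The data $\bar q,q^k,a_\ell\in\mathbb R^n$ and $b_\ell\in\mathbb R$ are arbitrary. The robust counterpart is

$$f^*:=\inf_{x\in\mathcal X}f(x),\qquad f(x):=\max_{u\in\mathcal U,\,v\in\mathcal V}x^\top F(x;u,v), \tag{3}$$

with the convex feasible set

$$\mathcal X:=\{x\ge0:\ F(x;u,v)\ge0\text{ for all }u\in\mathcal U,\ v\in\mathcal V\}.$$

For $L=0$, this includes the models of Theorems 3.2, 4.2, and 5.1 in [14]. To see this, replace their uncertainty sets by the convex hulls, which does not change (3), and split the deviations of $q$ into positive and negative parts. The budgets of those models become part of $\mathcal V$ and do not count toward Γ.

We call an instance *entrywise* if $K=0$ and each parameter perturbs its own entry of $\bar M$. That is, the parameter for entry $(i,j)$ lies in $L_i$ and has $a_\ell=\bar u_{ij}e_j$ and $b_\ell=0$. If $\Gamma\ge\sum_i\Gamma_i$, this is Problem (21) in [14]. If all $\Gamma_i=n$, it is the model described in the introduction of [14], in which at most Γ entries of the matrix deviate.

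For rational data, $\langle I\rangle$ denotes the encoding length of the input. We abbreviate "quadratically constrained quadratic program" by QCQP.

**Theorem 3.1.** *Let $\bar M$ and $M^k$, $k\in[K]$, be positive semidefinite, let $\varepsilon\in(0,1]$, and let $\kappa$ be given by (2). One can detect that $\mathcal X=\emptyset$ or compute a point $x\in\mathcal X$ with*

$$f(x)\le(1+\varepsilon)f^*$$

*by solving at most $2^{2^{O(\kappa)}}$ convex QCQPs, each with polynomially many variables and constraints.*

*If the data are rational and all $M^k$ are skew-symmetric, the algorithm runs in time $2^{2^{O(\kappa)}}\langle I\rangle^{O(1)}$ on a Turing machine. This applies in particular to rational entrywise instances. All hidden constants are absolute.*

The rest of this section contains the proof.

### 3.2. Convex Subproblems

Define the nominal slack $s(x):=\bar Mx+\bar q$ and the convex function

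$$G(x):=x^\top s(x)+\max_{v\in\mathcal V}\sum_{k\in[K]}v_k\,x^\top(M^kx+q^k).$$

Since $\mathcal U$ is invariant under sign changes of coordinates, we have

$$f(x)=G(x)+\max_{u\in\mathcal U}\sum_{i\in[n]}x_i\,|\Delta_i(x;u)|\qquad\text{for }x\ge0. \tag{4}$$

**Lemma 3.2.** *For all $x,y\in\mathcal X$, $u\in\mathcal U$, and $i\in[n]$, the following holds.*

- *(i) $|\Delta_i(x;u)|\le s_i(x)$.*
- *(ii) $0\le x^\top s(x)\le G(x)\le f(x)\le2G(x)$.*
- *(iii) $x^\top s(y)+y^\top s(x)\le G(x)+G(y)$.*

*Proof.* Part (i) restates $F_i(x;\pm u,0)\ge0$. In particular, $s(x)\ge0$. From $0\in\mathcal V$ we get $x^\top s(x)\le G(x)$. By (i), the maximum in (4) lies between $0$ and $x^\top s(x)$, which gives (ii). Finally, $(x-y)^\top(s(x)-s(y))\ge0$ because $\bar M$ is positive semidefinite. Together with (ii), this yields (iii). □

By (ii), a minimizer of $G$ over $\mathcal X$ solves (3) up to a factor 2. Symmetry of the uncertainty set leads to a factor 2 in two-stage optimization as well [3]. The use of monotonicity as in (iii) to bound individual variables is classical; see [16].

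For $R\subseteq[n]$ and $\xi,\zeta\in\mathbb R^R_{\ge0}$, consider the problem

$$\begin{aligned}\min_x\quad&f_{R,\xi}(x):=G(x)+\max_{u\in\mathcal U}\sum_{i\in R}\xi_i\,|\Delta_i(x;u)|\\ \text{s.t.}\quad&x\in\mathcal X,\qquad x_i\le\xi_i,\quad s_i(x)\le\zeta_i,\quad i\in R.\end{aligned} \tag{5}$$

**Lemma 3.3.** *Problem (5) is equivalent to a convex QCQP with polynomially many variables and constraints, and it has an optimal solution if it is feasible. If all $M^k$ are skew-symmetric, all constraints of this QCQP are linear.*

*Proof.* We dualize as in [4, 14]. For $c\in\mathbb R^L$, the value $\max_{u\in\mathcal U}c^\top u$ is the maximum of $\sum_\ell|c_\ell|z_\ell$ over all $z\in[0,1]^L$ with $\sum_\ell z_\ell\le\Gamma$ and $\sum_{\ell\in L_i}z_\ell\le\Gamma_i$, $i\in[n]$. Indeed, these constraints belong to a laminar family of sets, so they define an integral polytope. Linear programming duality gives

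$$\max_{u\in\mathcal U}c^\top u=\min_{\alpha,\beta\ge0}\Big\{\Gamma\alpha_0+\sum_{i\in[n]}\Gamma_i\alpha_i+\sum_{\ell\in[L]}\beta_\ell:\ \alpha_0+\alpha_i+\beta_\ell\ge\pm c_\ell,\ i\in[n],\ \ell\in L_i\Big\}.$$

Likewise, for $c\in\mathbb R^K$,

$$\max_{v\in\mathcal V}c^\top v=\min_{y\ge0}\{p^\top y:\ C^\top y\ge c\}.$$

Apply these identities to the objective and to each of the $n$ robust constraints that define $\mathcal X$. In the maximum that defines $G$, the coefficient $c_k=x^\top M^kx+x^\top q^k$ is convex in $x$, and it is linear if $M^k$ is skew-symmetric. In all other places, $c$ is affine in $x$. This gives the QCQP.

Its objective is non-negative on the feasible set by Lemma 3.2(ii). A convex quadratic function that is bounded below on a nonempty set given by finitely many convex quadratic inequalities attains its infimum [2]. □

### 3.3. Averaging over Scales

Fix an integer $h$ with $288\kappa\le h\le290\kappa$ and set

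$$m:=\lceil\log_2(64\Gamma/\varepsilon)\rceil,\qquad\delta:=2^{-m},\qquad N:=2^{m+2h+1}.$$

If $\Gamma\varepsilon\le1$, then $\Gamma/\varepsilon=\kappa^2$. Otherwise, $\log_2(\Gamma/\varepsilon)=\log_2(\Gamma\varepsilon)+2\log_2(1/\varepsilon)\le3\kappa$. Hence $1/\delta\le N=2^{O(\kappa)}$ in both cases.

Let $t^*\in\{N/2+1,\dots,N\}$. For each of the $2h$ *scales* $j\in\{m,\dots,m+2h-1\}$, let

$$J_j:=\{t\in\mathbb Z:\ 2^j\le t^*-t<2^{j+1}\}.$$

These are disjoint subsets of $[N]$ with $|J_j|=2^j$. Given a set $S$ of $h$ scales, put $\lambda_t:=2^{-j}/h$ for $t\in J_j$ with $j\in S$, and $\lambda_t:=0$ for all other $t\in[N]$. Let $\Lambda$ be the set of vectors $\lambda$ obtained from all choices of $t^*$ and $S$. Then $|\Lambda|\le4^hN$, and each $\lambda\in\Lambda$ is a probability vector with entries at most $\delta$.

**Lemma 3.4.** *Let $w^1,\dots,w^N\in\mathbb R^n_{\ge0}$ satisfy $\|w^t\|_1\le1$, and let $\tau_1,\dots,\tau_n\in[N]\cup\{\infty\}$. Then there is a $\lambda\in\Lambda$ such that the vector $r$ with entries*

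$$r_i:=\Big(\sum_{t>\tau_i}\lambda_t\Big)\Big(\sum_{t<\tau_i}\lambda_tw_i^t\Big)$$

*satisfies $\operatorname{top}_\Gamma(r)\le\varepsilon/12$.*

The counting in the proof is modeled on the weak-type estimate for the Hardy–Littlewood maximal function.

*Proof.* Let $W_i:=\sum_tw_i^t$, so that $\sum_iW_i\le N$. Set

$$y_{ij}:=2^{-j}W_i,\qquad\eta:=16/h,\qquad d:=\max\{0,\lceil\log_2(\Gamma/h)\rceil\}.$$

Choose $t^*$ uniformly at random. Call a pair $(i,j)$ of a row and a scale *active* if $0<t^*-\tau_i<2^{j+1}$. This event has probability at most $2^{j+2}/N$.

Let $Z_1$ be the number of active pairs with $y_{ij}>\eta$. For fixed $i$, the powers $2^j<W_i/\eta$ sum to at most $2W_i/\eta$. Thus,

$$\mathbb E Z_1\le\sum_i\frac{8W_i}{\eta N}\le\frac h2.$$

Let $Z_2$ be the sum of $y_{ij}$ over all active pairs with $2^{-d}\eta<y_{ij}\le\eta$. For fixed $i$, at most $d$ scales satisfy these inequalities, and each contributes at most $4W_i/N$ in expectation. Thus, $\mathbb EZ_2\le4d$.

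By Markov's inequality, $Z_1\ge h+1$ has probability less than $1/2$, and $Z_2>8d$ has probability at most $1/2$. We can therefore fix $t^*$ with $Z_1\le h$ and $Z_2\le8d$. Choose a set $S$ of $h$ scales that occur in none of the pairs counted by $Z_1$, and let $\lambda$ be the corresponding vector.

Consider a row with $r_i>0$. The first factor of $r_i$ is positive, so $\tau_i<t^*$. Since the second factor is positive, there is a smallest $j\in S$ for which $J_j$ contains some $t<\tau_i$. Then $0<t^*-\tau_i<t^*-t<2^{j+1}$. Hence $(i,j)$ is active, and $y_{ij}\le\eta$ by the choice of $S$. By the minimality of $j$, all $t<\tau_i$ have $\lambda_t\le2^{-j}/h$, so $r_i\le y_{ij}/h$. The number $y_{ij}$ is either at most $2^{-d}\eta$ or a summand of $Z_2$. Consequently,

$$\operatorname{top}_\Gamma(r)\le\frac{\Gamma2^{-d}\eta+Z_2}{h}\le\frac1h\Big(\frac{16\,\Gamma}{2^dh}+8d\Big). \tag{6}$$

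If $\Gamma\le h$, then $d=0$ and the right-hand side equals $16\Gamma/h^2$. For $\Gamma\varepsilon\le1$, this is at most $16\varepsilon/288^2$. For $\Gamma\varepsilon>1$, it is at most $16/h\le16\varepsilon/288$.

If $\Gamma>h$, then $\Gamma\varepsilon>1$, since otherwise $h\ge\sqrt{\Gamma/\varepsilon}\ge\Gamma$. Hence $h\ge1/\varepsilon$ and $1\le d\le\log_2(2\Gamma/h)\le\varepsilon\kappa$. Because $\Gamma\le2^dh$, the right-hand side of (6) is at most $24d/h\le\varepsilon/12$. □

### 3.4. The Algorithm

First solve (5) with $R=\emptyset$, i.e., minimize $G$ over $\mathcal X$. This detects whether $\mathcal X$ is empty. Otherwise, let $x^\circ$ be the minimizer found. If $G(x^\circ)=0$, then $f(x^\circ)=0$ by Lemma 3.2(ii), and we stop. If not, divide $F$ by $G(x^\circ)$. This leaves $\mathcal X$ unchanged and gives

$$G(x^\circ)=1\le f^*\le f(x^\circ)\le2.$$

A *run* starts with $R=\emptyset$ and performs the following two steps for $t=1,\dots,N$.

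1. Solve (5). If it is infeasible or its optimal value exceeds 3, abort the run. Otherwise, let $x^t$ be the optimal solution found and set $s^t:=s(x^t)$.
2. *Select* every row $i\notin R$ with
$$\Big(\max_{a\le t}x_i^a\Big)\Big(\max_{b\le t}s_i^b\Big)\ge\delta.$$
For each such row, let $\sigma_i\in\{2^z:z\in\mathbb Z\}$ satisfy $\sigma_i\le\max_{a\le t}x_i^a<2\sigma_i$. Choose two integers $z_i,z_i'\in\{0,\dots,12/\delta^2\}$, set
$$\tau_i:=t,\qquad\xi_i:=z_i\,\delta\sigma_i,\qquad\zeta_i:=z_i'\,\delta^2/\sigma_i,$$
and add $i$ to $R$.

Rows that are never selected get $\tau_i:=\infty$. The algorithm branches over all choices in Step 2. Every completed run yields the candidates $\sum_t\lambda_tx^t$, $\lambda\in\Lambda$, which lie in $\mathcal X$ by convexity. Among all candidates and $x^\circ$, the algorithm returns a point with the smallest value of $f$.

*Proof of Theorem 3.1.* Let $\mathcal Y:=\{x\in\mathcal X:G(x)\le3\}$. In every run, all iterates lie in $\mathcal Y$ because $G\le f_{R,\xi}$. Lemma 3.2(iii) gives

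$$\sum_{i\in[n]}\big(x_is_i(y)+y_is_i(x)\big)\le6\qquad\text{for all }x,y\in\mathcal Y, \tag{7}$$

and all summands are non-negative. A selected row $i$ has iterates with $x_i^a\ge\sigma_i$ and $s_i^b\ge\delta/(2\sigma_i)$. Hence (7) implies

$$s_i(y)\le6/\sigma_i\quad\text{and}\quad y_i\le12\sigma_i/\delta\qquad\text{for all }y\in\mathcal Y. \tag{8}$$

*Number of subproblems.* Every selected row satisfies $x_i^as_i^b\ge\delta$ for some pair $(a,b)\in[N]^2$. By (7), one pair accounts for at most $6/\delta$ rows. A run thus selects at most $6N^2/\delta$ rows, and the number of runs is at most

$$(12/\delta^2+1)^{12N^2/\delta}=2^{2^{O(\kappa)}}.$$

Each run solves at most $N$ problems of type (5) and yields at most $4^hN$ candidates. At a given candidate, $f$ is evaluated by linear programming.

*A distinguished run.* Fix $x^*\in\mathcal X$ with $f(x^*)\le\min\{2,f^*+\delta\}$. Such a point exists because $f(x^\circ)\le2$, and it lies in $\mathcal Y$. Write $s^*:=s(x^*)$ and consider the run that always chooses

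$$z_i=\lceil x_i^*/(\delta\sigma_i)\rceil,\qquad z_i'=\lceil s_i^*\sigma_i/\delta^2\rceil.$$

By (8), these integers are in the allowed range. Moreover, every selected row satisfies $x_i^*\le\xi_i$, $s_i^*\le\zeta_i$, and

$$(\xi_i-x_i^*)\,s_i(y)\le6\delta,\qquad y_i\,(\zeta_i-s_i^*)\le12\delta\qquad\text{for all }y\in\mathcal Y. \tag{9}$$

Iteration $t$ solves (5) for the set $R_t:=\{i:\tau_i<t\}$, and $x^*$ is feasible for this problem. For each $u\in\mathcal U$, at most Γ of the numbers $\Delta_i(x^*;u)$ are nonzero. Thus, (4), Lemma 3.2(i), and (9) give $f_{R_t,\xi}(x^*)\le f(x^*)+6\Gamma\delta\le3$. By induction on $t$, the run is never aborted, and

$$f_{R_t,\xi}(x^t)\le f^*+7\Gamma\delta\qquad\text{for all }t\in[N]. \tag{10}$$

*A good candidate.* For this run, define

$$w_i^t:=\tfrac16\,(x_i^ts_i^*+x_i^*s_i^t).$$

By (7), $\|w^t\|_1\le1$. Let $\lambda$ and $r$ be given by Lemma 3.4 and set $\bar x:=\sum_t\lambda_tx^t$. Fix $u\in\mathcal U$ and a row $i$. Since $\Delta_i(\cdot\,;u)$ is affine,

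$$\bar x_i\,|\Delta_i(\bar x;u)|\le\sum_{a,b\in[N]}\lambda_a\lambda_b\,x_i^a\,|\Delta_i(x^b;u)|.$$

Recall that $|\Delta_i(x^b;u)|\le s_i^b$, and that $x_i^t\le\xi_i$ and $s_i^t\le\zeta_i$ for $t>\tau_i$. The selection rule, (9), and (7) then show that

$$x_i^a\,|\Delta_i(x^b;u)|\le\begin{cases}\delta,&\text{if }a,b<\tau_i,\\ x_i^as_i^*+12\delta,&\text{if }a<\tau_i<b,\\ x_i^*s_i^b+6\delta,&\text{if }b<\tau_i<a,\\ \xi_i\,|\Delta_i(x^b;u)|,&\text{if }a,b>\tau_i,\\ 6,&\text{if }a=\tau_i\text{ or }b=\tau_i.\end{cases}$$

We sum these bounds with the weights $\lambda_a\lambda_b$. The multiples of $\delta$ in the first three cases contribute at most $12\delta$. The products in the second and third case together contribute exactly $6r_i$. The pairs in the last case have total weight at most $2\delta$. Therefore,

$$\bar x_i\,|\Delta_i(\bar x;u)|\le\sum_{t>\tau_i}\lambda_t\,\xi_i\,|\Delta_i(x^t;u)|+6r_i+24\delta.$$

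Sum this inequality over the at most Γ rows $i$ for which $L_i$ meets the support of $u$. For all other rows, $\Delta_i(\cdot\,;u)$ vanishes. Next, add $G(\bar x)\le\sum_t\lambda_tG(x^t)$ and maximize over $u$. With (4), (10), and $\Gamma\delta\le\varepsilon/64$, we obtain

$$f(\bar x)\le\sum_{t\in[N]}\lambda_tf_{R_t,\xi}(x^t)+6\operatorname{top}_\Gamma(r)+24\Gamma\delta\le f^*+\frac\varepsilon2+31\Gamma\delta\le f^*+\varepsilon.$$

Since $f^*\ge1$, this proves the approximation guarantee.

*Bit complexity.* Let the data be rational and all $M^k$ be skew-symmetric. By Lemma 3.3, all subproblems are convex quadratic programs with linear constraints. These can be solved exactly in polynomial time [15]. In particular, $x^\circ$ and the rescaled data have polynomial encoding length. It remains to bound the encoding length of the numbers $\sigma_i$ uniformly over all iterations and runs.

Suppose that row $i$ is selected in some run. Then $\mathcal X$ contains a point with $x_i>0$ and a point with $s_i(x)>0$. By the proof of Lemma 3.3, $\mathcal X$ is a projection of a rational polyhedron with a description of polynomial size. Hence both points can be chosen with polynomial encoding length. Let $y$ be their midpoint and let $\theta:=1/G(y)\in(0,1]$. By convexity, $(1-\theta)x^\circ+\theta y\in\mathcal Y$. Applying (8) to this point gives

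$$\frac{\delta\,\theta\,y_i}{12}\le\sigma_i\le\frac{6}{\theta\,s_i(y)}.$$

Thus, $|\log_2\sigma_i|$ is polynomial in $\langle I\rangle$ and $m$, and so is the size of every problem (5) that is solved. The candidates have size polynomial in $\langle I\rangle$ and $N$. The running time follows. □

**Remark 3.5.** (i) For $L=0$, we have $f=G$ and $x^\circ$ is optimal. The first subproblem then is the exact convex counterpart known from [14].

(ii) A point is $\rho$-robust in the sense of [14, 20] if and only if $x\in\mathcal X$ and $f(x)\le\rho$. Hence the algorithm either finds a $(1+\varepsilon)\rho$-robust solution or proves that no $\rho$-robust solution exists.

(iii) Some assumption on $\bar M$ is necessary unless P = NP. Without uncertainty, any approximation factor suffices to decide whether (1) is solvable, which is NP-complete for general matrices [7].

## 4. Lower Bounds for Γ-Uncertainty in M

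All instances in this section are entrywise and have a positive semidefinite nominal matrix. In particular, $q$ is certain. We first show that such instances can express arbitrary linear constraints.

**Lemma 4.1.** *Let $\mathcal P=\{x\in\mathbb R^n:x\ge0,\ Ax\ge b\}$ be a rational polyhedron, let $M\in\mathbb Q^{n\times n}$ be positive semidefinite, and let $q\in\mathbb Q^n$, $T\subseteq[n]$, and $\pi:T\to[n]$. Suppose that all $x\in\mathcal P$ satisfy*

$$Mx+q\ge0\qquad\text{and}\qquad(Mx+q)_i\ge x_{\pi(i)},\quad i\in T.$$

*Then one can construct in polynomial time an entrywise instance with a positive semidefinite nominal matrix such that, for all budgets $\Gamma,\Gamma_i\ge1$,*

$$\mathcal X=\mathcal P\times\{0\}\qquad\text{and}\qquad f(x,0)=x^\top(Mx+q)+\operatorname{top}_\Gamma\big((x_ix_{\pi(i)})_{i\in T}\big),\quad x\in\mathcal P.$$

*Proof.* Use the variables $(x,y,y_0)$, where $y$ has one entry per row of $A$ and $y_0$ is a scalar. Set

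$$\bar M:=\begin{bmatrix}M&-A^\top&0\\ A&0&0\\ 0&0&0\end{bmatrix},\qquad\bar q:=\begin{pmatrix}q\\-b\\0\end{pmatrix}.$$

The matrix $\bar M$ is positive semidefinite. The uncertain entries, all with deviation bound 1, are the entries $(i,\pi(i))$ for $i\in T$ and the entries of the last row in the columns of $y$ and $y_0$.

For a non-negative point, the last row is robustly feasible if and only if $y=0$ and $y_0=0$. The second block then reads $Ax\ge b$, and the first block is robustly feasible on $\mathcal P$ by assumption. The formula for $f$ follows from (4). □

### 4.1. An Overall Budget

We encode truth assignments by probability distributions on binary words and penalize distributions that are not concentrated on one word. To this end, we classify pairs of words by the position of their first difference. This device is borrowed from the Erdős–Hajnal stepping-up lemma; see [9]. Every clause of a 3-SAT formula is assumed to have exactly three literals, with repetitions allowed, and no clause occurs twice.

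**Lemma 4.2.** *Let $g,H\ge1$ be integers and $\beta:=2^H$. Given a 3-SAT formula with at most $g\beta$ variables, one can construct in time $(g2^\beta)^{O(1)}$ an entrywise instance with a positive semidefinite nominal matrix that has the following properties for all budgets $\Gamma,\Gamma_i\ge1$.*

- *(i) The set $\mathcal X$ is nonempty. If the formula is satisfiable, then $f^*=g(2H+1)$.*
- *(ii) If the formula is unsatisfiable, then for every $d\in\{0,\dots,H\}$,*
$$\frac{f^*}{g(2H+1)}\ge1+\frac{d+1}{32gH}\min\Big\{1,\frac{\Gamma}{2^{d+1}H}\Big\}.$$

*Proof.* After adding unused Boolean variables, split the variables into $g$ blocks of length $\beta$. We describe the LCP variables of one block and omit the block index.

There is a variable $\mu_w$ for every $w\in\{0,1\}^\beta$. For a binary word $w$ of length $|w|\le\beta$, let $\mu(w)$ be the sum of these variables over all words with prefix $w$.

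For each *level* $r\in\{-H,\dots,H\}$, set $\beta_r:=2^{\max\{r,0\}}$. For every word $w$ whose length is a positive multiple of $\beta_r$ and at most $\beta$, let $w^{(r)}$ be $w$ without its last $\beta_r$ letters. We introduce two variables $Q_{r,w}$ and $P_{r,w}$ together with the equations

$$Q_{r,w}=\mu(w),\qquad P_{r,w}=\mu(w^{(r)})-\mu(w). \tag{11}$$

Let $x$ collect the variables of all blocks, and let $\mathcal L$ be the linear subspace defined by (11).

*The matrix.* Define a matrix $S$ as follows. The vector $Sx$ has the entry $(2H+1)\mu_w$ at the position of $\mu_w$, the entry $P_{r,w}$ at the position of $Q_{r,w}$, and the entry $0$ at the position of $P_{r,w}$.

Let $x\in\mathcal L$, fix a block, and write $E_b:=\sum_{|w|=b}\mu(w)^2$. For every positive multiple $b\le\beta$ of $\beta_r$, we have

$$\sum_{|w|=b}Q_{r,w}P_{r,w}=E_{b-\beta_r}-E_b.$$

The products of each of the $2H+1$ levels therefore sum to $E_0-E_\beta$. The positions of the variables $\mu_w$ contribute $(2H+1)E_\beta$ to $x^\top Sx$. Hence,

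$$x^\top Sx=(2H+1)\sum_{\text{blocks}}\Big(\sum_w\mu_w\Big)^2\ge0\qquad\text{for }x\in\mathcal L. \tag{12}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal L$. It is rational and can be computed in polynomial time. Set

$$M:=S\Pi-\Pi S^\top(\mathrm{Id}-\Pi).$$

Then $Mx=Sx$ on $\mathcal L$, and $x^\top Mx=(\Pi x)^\top S(\Pi x)\ge0$ for every $x$.

*The polytope.* The *mass* of a literal is the sum of $\mu_w$ over all words $w$ of its block that make it true. Let $\mathcal P$ consist of all $x\in\mathcal L$ such that $x\ge0$, $\sum_w\mu_w=1$ in every block, and the three literals of every clause have total mass at least 1. Uniform distributions satisfy these conditions, so $\mathcal P\neq\emptyset$.

Apply Lemma 4.1 with $q=0$, where $T$ is the set of positions of the variables $Q_{r,w}$, and $\pi$ maps the position of $Q_{r,w}$ to that of $P_{r,w}$. By (12), the objective on $\mathcal P$ equals

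$$g(2H+1)+\operatorname{top}_\Gamma\big((Q_{r,w}P_{r,w})\big), \tag{13}$$

where the products of all blocks are included.

*Satisfiable formulas.* In each block, put mass 1 on the word given by a satisfying assignment. Then $Q_{r,w}\ne0$ implies $P_{r,w}=0$, so all products vanish. This proves (i).

*Unsatisfiable formulas.* Let $x\in\mathcal P$. If every block had a word of mass greater than $3/4$, these words would form an assignment. A clause violated by it would have total mass less than $3/4$, which is impossible. Thus, some block satisfies $\mu_w\le3/4$ for all $w\in\{0,1\}^\beta$.

In this block, start at the empty word and repeatedly append a letter that retains at least half of the mass. Stop at the first word $w$ with $\mu(w)\le3/4$. Then $\mu(w)>3/8$. Let $b:=|w|\ge1$, and let $w_a$ be the prefix of $w$ of length $a$.

An *interval of level $r$* is an interval $(a,a']\subseteq(0,b]$ whose endpoints are consecutive multiples of $\beta_r$. We associate with it the product

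$$Q_{r,w_{a'}}P_{r,w_{a'}}\ge\tfrac38\big(\mu(w_a)-\mu(w_{a'})\big).$$

For any partition of $(0,b]$ into such intervals, the associated products sum to at least $\frac38(1-\mu(w))\ge\frac3{32}$.

The binary expansion of $b\le2^H$ partitions $(0,b]$ into at most $H$ intervals with levels in $\{0,\dots,H\}$. For each $j\in\{0,\dots,d\}$, refine this partition by splitting each of its intervals, say of level $r$, into at most $2^j$ intervals of level $r-j$.

No product occurs twice in these $d+1$ partitions. Indeed, pieces of different original intervals are disjoint, and pieces of the same original interval are disjoint or have different levels. We have thus found at most $2^{d+1}H$ distinct products with sum at least $3(d+1)/32$. Hence the second term in (13) is at least

$$\frac{3(d+1)}{32}\min\Big\{1,\frac\Gamma{2^{d+1}H}\Big\}.$$

Since $2H+1\le3H$, claim (ii) follows. □

The exponential time hypothesis (ETH) [10, 11] states that, for some $\alpha>0$, no deterministic algorithm decides 3-SAT with $\nu$ variables in time $O(2^{\alpha\nu})$.

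**Theorem 4.3.** *Consider the task of computing $x\in\mathcal X$ with $f(x)\le(1+\varepsilon)f^*$ for feasible entrywise instances with a positive semidefinite nominal matrix.*

- *(i) For every fixed $\Gamma\ge1$, computing $f^*$ is NP-hard, and the task cannot be solved in time polynomial in $\langle I\rangle$ and $1/\varepsilon$ unless P = NP.*
- *(ii) Assume ETH. For every $c\ge1$, there is a $\gamma>0$ such that no deterministic algorithm solves the task in time*
$$O\big(2^{2^{\gamma\kappa(\Gamma,\varepsilon)}}\langle I\rangle^c\big).$$
*With the same $\gamma$, this remains true if Γ is fixed to any positive integer, and also if instead $\varepsilon$ is fixed to any rational number in $(0,\gamma]$.*

*Proof.* Consider a formula with $\nu$ variables and the instance of Lemma 4.2. If $\varepsilon$ is smaller than the relative gap in part (ii) of that lemma, the formula is satisfiable if and only if the returned point has value at most $(1+\varepsilon)g(2H+1)$.

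For (i), take $H=1$, $g=\lceil\nu/2\rceil$, and $d=0$. The construction takes polynomial time, and the relative gap is at least $1/(64g)$.

For (ii), let $g$ be a constant that we specify below, and set $\gamma:=1/(64g)$. For large $\nu$, choose $H$ such that $\beta=2^H$ satisfies $\nu\le g\beta<2\nu$. We claim that, for large $\nu$, the free parameter can be chosen so that $\varepsilon$ is below the relative gap and $\kappa\le64gH$.

If Γ is fixed, we may assume $H\ge\Gamma$. Take $d=0$ and $\varepsilon:=\Gamma/(81gH^2)$. The relative gap is at least $\Gamma/(64gH^2)>\varepsilon$. Moreover, $\Gamma\varepsilon\le1$, so $\kappa=9\sqrt g\,H$.

If $\varepsilon\le\gamma$ is fixed, take $d:=\lfloor32gH\varepsilon\rfloor\le H$ and $\Gamma:=2^{d+1}H$. The relative gap is at least $(d+1)/(32gH)>\varepsilon$. For large $H$,

$$\kappa\le\frac{\log_2(2\Gamma)}\varepsilon\le32gH+\frac{2+\log_2H}\varepsilon\le64gH.$$

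In both cases, $\gamma\kappa\le H$ and thus $2^{2^{\gamma\kappa}}\le2^\beta$. Suppose that an algorithm with the stated running time exists. Constructing the instance, running the algorithm, and evaluating $f$ at its output then takes time $O((g2^\beta)^{c_0c})$, where $c_0$ is an absolute constant. Now let $g:=\lceil2c_0c/\alpha\rceil$. Since $\beta<2\nu/g$, this decides the formula in time $O(2^{\alpha\nu})$, which contradicts ETH. □

### 4.2. Row-Wise Budgets

We finally drop the overall budget, i.e., we let $\Gamma\ge\sum_i\Gamma_i$. This is the setting of Theorem 4.1 in [14].

We use the hardness of Label Cover, which follows from the PCP theorem [1] and parallel repetition [18]; see also [12]. An instance consists of a bipartite graph $(A\cup B,E)$ with $E\ne\emptyset$, finite alphabets $\Sigma,\Sigma'$, and a map $\varphi_e:\Sigma\to\Sigma'$ for every edge. A labeling assigns letters from $\Sigma$ to $A$ and letters from $\Sigma'$ to $B$. It satisfies the edge $e=(a,b)$ if $\varphi_e$ maps the label of $a$ to the label of $b$. For every $\eta>0$, there are fixed alphabets for which it is NP-hard to distinguish between the following cases: some labeling satisfies all edges, or every labeling satisfies at most $\eta|E|$ edges.

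**Theorem 4.4.** *For feasible rational entrywise instances with a positive semidefinite nominal matrix and only row-wise budgets, a point $x\in\mathcal X$ with $f(x)\le2f^*$ can be computed in polynomial time. Achieving any constant factor smaller than 2 is NP-hard, even if $\Gamma_i=1$ for all $i$.*

*Proof.* By Lemma 3.2(ii), a minimizer of $G$ over $\mathcal X$ achieves the factor 2. By Lemma 3.3 and [15], it can be computed in polynomial time.

Given a Label Cover instance, let $\mathcal P$ consist of all points $(y,y',z)$ such that $(y_{a\sigma})_{\sigma\in\Sigma}$ and $(y'_{b\sigma'})_{\sigma'\in\Sigma'}$ are probability vectors for all $a\in A$ and $b\in B$, and

$$z_{a\sigma}=\sum_{e=(a,b)\in E}\big(1-y'_{b,\varphi_e(\sigma)}\big),\qquad a\in A,\ \sigma\in\Sigma.$$

Then $0\le z_{a\sigma}\le\deg(a)$. Let $M=0$, and let $q$ have the entry $\deg(a)$ at the position of $y_{a\sigma}$ and zeros elsewhere. Apply Lemma 4.1, where $\pi$ maps the position of $y_{a\sigma}$ to that of $z_{a\sigma}$. Without an overall budget, the objective on $\mathcal P$ is

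$$|E|+\sum_{a\in A}\sum_{\sigma\in\Sigma}y_{a\sigma}z_{a\sigma}.$$

The double sum is the expected number of violated edges if all labels are drawn independently according to $y$ and $y'$. Hence $f^*=|E|$ in the first case of Label Cover and $f^*\ge(2-\eta)|E|$ in the second. Since $\eta>0$ is arbitrary, the claim follows. □

## 5. Conclusion

We extended the convex counterparts of [14] to an approximation scheme that also handles up to Γ symmetric single-row perturbations of a monotone LCP. These perturbations need not preserve monotonicity and may affect $M$ and $q$ jointly. For entrywise uncertainty, exact optimization is NP-hard, and under ETH the running time of the scheme is optimal up to the constant in the top exponent. With row-wise budgets only, the approximation threshold is 2.

Three questions remain open. First, the constants in our algorithm are far too large for computations, and it would be useful to know whether averaging also helps within a practical branch-and-bound method. Second, Theorem 4.3 concerns small $\varepsilon$, and we have not determined the optimal dependence on Γ for factors close to 2. Third, our hard instances are artificial, and the market model of Section 2 may admit faster schemes.
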